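# Optimal Sampling Patterns for Matrix Completion with Social and Item Similarity Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MC2G algorithm of Zhang, Suh, Suh and Tan completes a block-structured rating matrix from two similarity graphs and a uniform sample of entries. We determine how far its sample complexity can be lowered by choosing the entries. For patterns fixed in advance, we find the exact constant in front of $n\log n$, under every polynomial cap on the number of ratings per user and per item. The optimum combines a sparse pattern with *panels*: small sets of items rated by many users, and small sets of users who rate many items. Under symmetric noise, uniform sampling loses a factor that is unbounded as the noise vanishes, and panels help only above an explicit critical cap. We also find the exact constant for adaptive sampling. All lower bounds are strong converses and are matched in polynomial time.

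## I. Introduction

A social graph or an item similarity graph reduces the number of ratings that a recommender system needs [1]–[4]. When both graphs are available, MC2G [1] recovers the user and item clusters from a number of ratings determined by the graph qualities and by squared Hellinger distances. Its guarantee and the accompanying lower bound both assume that entries are revealed independently with a common probability. A platform, however, can decide which ratings to request. We ask for the smallest sufficient number of ratings over *all* such decisions.

The need to classify both users and items creates a conflict. If every row and column has logarithmically many samples, each rating helps both its user and its item. But some of the $n$ users will then, by chance, rate mostly items that say little about their cluster. Showing everyone the same items removes this risk, since only one set of items has to be representative. Those ratings, however, do nothing for the remaining items. We resolve this trade-off exactly.

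We work in the symmetric setting of [1], with fixed numbers of clusters, proportional dimensions and rating distributions of full support.

### A. Main contributions

1. We give a sampling pattern and a parameter-free decoder that succeed with $(C+\epsilon)n\log n$ ratings. The explicit constant $C$ depends on the caps on the number of ratings per column and per row (Theorem 1).

2. We prove that with $(C-\epsilon)n\log n$ ratings, every pattern obeying the caps fails with probability tending to one (Theorem 2). The case without caps is included.

3. We evaluate $C$ for symmetric noise (Corollary 1). This identifies when a biregular pattern is optimal, when a "cross" of full rows and columns is optimal, and when the two should be mixed.

4. We show that the limit of adaptive sampling is the value of a linear program, attained with three batches of requests (Theorem 3).

### B. Related works

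The closest works are [1] and its predecessor [3]. They use uniform sampling, as do other studies of block-structured ratings [2], [4], [5]. For independently observed pairs, exact recovery is governed by the Chernoff–Hellinger divergence [6], [7]. That theory gives the threshold for one sampling distribution and does not optimize over patterns.

Regular designs have order-wise guarantees in low-rank completion [8] and crowdsourcing [9]. Patterns between uniform sampling and a cross are studied in [10]. To our knowledge, neither a sharp threshold over all patterns nor its dependence on the caps was known for the present model, even without graphs.

Adaptive sampling for community detection is considered in [11]–[13]. Our linear program is a two-sided form of Chernoff's criterion for sequential experiments [14].

Our decoder follows the stages of MC2G. The two-level condition in (3) is analogous to the one in Derrida's generalized random energy model [15]. The converse uses a posterior bound in the spirit of [16], exponential tilting as in [17], and restriction to a small set of nodes as in [18].

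### C. Outline

Section II gives the model, Section III the pattern and decoder, and Section IV the results. Sections V–VII contain the proofs, and Section VIII evaluates two examples.

## II. Problem statement

Fix $k_1,k_2\ge2$, a finite alphabet $\mathcal Z$ and a rational $\rho>0$. There are $n$ users and $m=\rho n$ items. The label functions $\sigma:[n]\to[k_1]$ and $\tau:[m]\to[k_2]$ are *balanced*: the user clusters $\mathcal U_a$ have equal sizes, and so do the item clusters. We write $L=\log n$, and "w.h.p." means with probability $1-o(1)$.

The ratings $V_{ij}\sim Q_{\sigma(i)\tau(j)}$ are independent. Each $Q_{ab}$ is a fixed distribution on $\mathcal Z$ with full support and a unique mode $z_{ab}$. No two rows and no two columns of the table $(Q_{ab})$ coincide. The nominal matrix is $\mathsf N_{ij}=z_{\sigma(i)\tau(j)}$.

### A. Observations

The social graph $G_1$ joins two users with probability $\alpha_1=\bar\alpha_1\log n/n$ if they share a cluster, and $\beta_1=\bar\beta_1\log n/n$ otherwise. The item graph $G_2$ uses $\bar\alpha_2\log m/m$ and $\bar\beta_2\log m/m$. Here $\bar\alpha_s\ge\bar\beta_s>0$ are constants, and all edges and ratings are independent. The graph qualities of [1] are $I_s=(\sqrt{\bar\alpha_s}-\sqrt{\bar\beta_s})^2$. The value $I_s=0$ models a missing graph.

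The learner sees both graphs and the ratings on a set $\Omega\subseteq[n]\times[m]$.

**Definition 1.** A *pattern* is a random set $\Omega$ drawn independently of the labels and the data. It has *load* $(\gamma_1,\gamma_2)\in(0,1]^2$ if every column has at most $n^{\gamma_1}$ entries and every row has at most $m^{\gamma_2}$. An *adaptive strategy* chooses each new entry using the graphs, the earlier ratings and private randomness.

Load $(1,1)$ is no restriction. Patterns and strategies may depend on the model parameters.

### B. Objective

An estimator succeeds if it finds $\mathsf N$, and finds $\sigma$ and $\tau$ up to renaming the clusters. Let $P_{\rm err}$ be its largest failure probability over balanced $(\sigma,\tau)$. Our lower bounds hold even when the estimator knows all model parameters.

## III. A sampling pattern and a decoder

### A. The pattern

The construction takes a constant $\kappa>0$ and two finite lists, $(\pi_\ell,u_\ell,w_\ell)$ for users and $(\pi'_\ell,v_\ell,w'_\ell)$ for items. The weights in each list are positive and sum to one. We require $u_\ell,v_\ell\ge0$, $w_\ell,w'_\ell>0$ and
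$$w:=\sum_\ell\pi_\ell w_\ell=\rho\sum_\ell\pi'_\ell w'_\ell .$$
Divide the users into classes of sizes $\pi_\ell n+O(1)$, and the items into classes of sizes $\pi'_\ell m+O(1)$.

1. *Sparse part.* Between user class $\ell$ and item class $\ell'$, place $\lceil\pi_\ell w_\ell\pi'_{\ell'}w'_{\ell'}mL/w\rceil$ entries so that row counts differ by at most one, and so do column counts. (Equalize the rows by moving entries within columns, and then do the reverse.) A user of class $\ell$ gets $w_\ell L+O(1)$ entries, and an item of class $\ell'$ gets $w'_{\ell'}L+O(1)$.

2. *Panels.* Cut each user class into groups of size $\lceil n^{\gamma_1}/L^2\rceil$, with at most one smaller group. Each group in class $\ell$ receives a panel of $\lfloor u_\ell L\rfloor$ items, which all its members rate. Choose the panels to be disjoint, each avoiding the sparse neighbors of its group. This can be done greedily, as only $o(m)$ items are ever excluded. Give the items panels of users in the same way, using $v_\ell$ and $\gamma_2$.

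3. *Randomization.* Permute the rows and the columns uniformly and independently.

4. *Pilot.* Independently, add each entry with probability $\kappa L/m$.

W.h.p. the pattern has load $(\gamma_1,\gamma_2)$ and size at most
$$\Big(\sum_\ell\pi_\ell u_\ell+\rho\sum_\ell\pi'_\ell v_\ell+w+\kappa+o(1)\Big)nL.\tag{1}$$
Otherwise we replace it by the empty set. The *list* $\mathcal N_i$ of user $i$ consists of its panel and its sparse neighbors. Item lists are defined likewise.

### B. Algorithm description

*Stage 1 (Weak recovery).* Let $A^z$ be the indicator matrix of the pilot ratings equal to $z$, and place these matrices side by side to form $A$. Compute its best rank-$k_1$ approximation $\widehat A$. Cluster the rows of $\widehat A$ by a constant-factor approximation of $k_1$-means. Call the resulting labels $\sigma^{(0)}$ and the clusters $\mathcal U_a^{(0)}$. Obtain $\tau^{(0)}$ symmetrically.

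*Stage 2 (Parameter estimation).* Let $\widehat Q_{ab}$ be the empirical distribution of the pilot ratings in estimated block $(a,b)$. Put $\widehat\lambda_1=\log((k_1-1)e_{\rm in}/e_{\rm out})$, where $e_{\rm in}$ and $e_{\rm out}$ count the edges of $G_1$ within and between estimated clusters. Define $\widehat\lambda_2$ likewise.

*Stage 3 (Refinement of users).* Let $e(i,S)$ count the edges from $i$ to $S$. Give user $i$ the label $a$ that maximizes
$$\widehat\lambda_1\,e(i,\mathcal U^{(0)}_a)+\sum_{j\in\mathcal N_i}\log\widehat Q_{a\tau^{(0)}(j)}(V_{ij}).\tag{2}$$

*Stage 4 (Refinement of items).* Treat the items symmetrically. Fill each resulting block with the mode of $\widehat Q_{ab}$.

### C. Computational complexity

Stage 1 takes polynomial time, since trying all $k_1$-tuples of rows as centers gives a constant-factor approximation. Stages 2–4 take $O(n\log n)$ operations w.h.p.

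## IV. Theoretical guarantees and information-theoretic lower bounds

### A. The threshold

For $a\ne a'$ and $t\in[0,1]$, define
$$g_1(t)=\frac{\bar\alpha_1+\bar\beta_1-\bar\alpha_1^{1-t}\bar\beta_1^{t}-\bar\alpha_1^{t}\bar\beta_1^{1-t}}{k_1},$$
$$c_{aa'}(b,t)=-\log\sum_zQ_{ab}(z)^{1-t}Q_{a'b}(z)^t,\qquad r_{aa'}(t)=-\log\frac1{k_2}\sum_be^{-c_{aa'}(b,t)}.$$
These are the Chernoff exponents of the social graph, of a rating in item cluster $b$, and of a rating of a random item.

For a distribution $\nu$ on $[k_2]$, let $D(\nu)=\sum_b\nu_b\log(k_2\nu_b)$, and put
$$F_{aa'}(u,w,\nu)=uD(\nu)+\max_{t\in[0,1]}\Big\{g_1(t)+u\sum_b\nu_bc_{aa'}(b,t)+w\,r_{aa'}(t)\Big\},$$
$$\Phi_1(u,w)=\min_{a\ne a'}\ \min_{\nu:\ uD(\nu)\le1-\gamma_1}F_{aa'}(u,w,\nu).\tag{3}$$
Informally, a panel of $uL$ items has cluster composition $\nu$ with probability $n^{-uD(\nu)}$. The constraint keeps the compositions that occur among $n^{1-\gamma_1}$ panels. A user receives such a panel and is misclassified with probability $n^{-F}$.

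Define $\Phi_2$ by exchanging users and items. Let $\mathcal R_s$ be the convex hull of $\{(u,w)\in\mathbb R_+^2:\Phi_s(u,w)\ge1\}$, and set
$$C(\gamma_1,\gamma_2)=\inf\{u+\rho v+w:\ (u,w)\in\mathcal R_1,\ (v,w/\rho)\in\mathcal R_2\}.\tag{4}$$

We will use two properties of these functions.

**(P1)** $F_{aa'}$ is continuous and strictly increasing in $w$. Indeed, the expression in braces is nonnegative and vanishes at $t=0,1$. It therefore has a maximizer in $(0,1)$, where $r_{aa'}>0$.

**(P2)** Let $1/R$ be the smallest of the numbers $r_{aa'}(1/2)$ and their item analogues. Then $\Phi_s(u,w)\ge(u+w)/R$. This follows from $D(\nu)+\sum_b\nu_bc_{aa'}(b,t)\ge r_{aa'}(t)$, which is Jensen's inequality.

**Theorem 1 (Achievability).** *For every $\epsilon>0$, there is a pattern of load $(\gamma_1,\gamma_2)$ with at most $(C(\gamma_1,\gamma_2)+\epsilon)n\log n$ entries for which the decoder of Section III has $P_{\rm err}\to0$.*

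**Theorem 2 (Impossibility).** *For every $\epsilon>0$, every pattern of load $(\gamma_1,\gamma_2)$ with at most $(C(\gamma_1,\gamma_2)-\epsilon)n\log n$ entries has $P_{\rm err}\to1$ under every estimator.*

The proof of Theorem 2 applies to each realization of the pattern, with uniformly random labels. By Markov's inequality, (4) is therefore also the threshold for vanishing error when cost is the *expected* number of entries, as in [1].

### B. Symmetric noise

Suppose that $Q_{ab}$ puts mass $1-\theta$ on $z_{ab}$ and spreads the rest evenly, as in the experiments of [1]. Let $\mu=\sum_z\sqrt{Q(z)Q'(z)}$ for two distinct such distributions. Let $\delta_1$ be the least fraction of positions in which two rows of $(z_{ab})$ differ, and define $\delta_2$ for columns. Assume $I_s<k_s$, and put
$$A_s=1-\frac{I_s}{k_s},\quad B_1=A_1,\quad B_2=\rho A_2,\quad h_s=\delta_s(1-\mu),\quad r_s=-\log(1-h_s).$$
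In this notation, the constant guaranteed for MC2G by [1, Theorem 1] is
$$C_0=\max\{B_1/h_1,\ B_2/h_2\}.$$
It is tight for uniform sampling (Remark 3).

With $d$ denoting binary relative entropy, define
$$q_s=\min_{x\in[0,1]}\max\Big\{d(x\|\delta_s)+x\log\frac1\mu,\ \frac{A_s\,d(x\|\delta_s)}{1-\gamma_s}\Big\}\tag{5}$$
for $\gamma_s<1$, and $q_s=\delta_s\log(1/\mu)$ for $\gamma_s=1$.

**Corollary 1.** *Under symmetric noise,*
$$C(\gamma_1,\gamma_2)=\frac{B_1}{q_1}+\frac{B_2}{q_2}-\Big(\frac{r_1}{q_1}+\frac{r_2}{q_2}-1\Big)_+\min\Big\{\frac{B_1}{r_1},\frac{B_2}{r_2}\Big\}.\tag{6}$$
*Moreover $q_s\ge r_s$, with equality if and only if*
$$\gamma_s\le\gamma_s^{\rm c}:=\frac{I_s}{k_s}+A_s\,\frac{\delta_s\mu\log(1/\mu)}{(1-h_s)\,r_s}.$$

The proof is in Appendix C.

**Remark 1.** Formula (6) has four consequences.

1. *Gain over MC2G.* Since $r_s>h_s$, we always have $C\le\max_sB_s/r_s<C_0$. Also, $C$ lies between $\max_sB_s/q_s$ and $\sum_sB_s/q_s$, so
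$$\frac{\log(1/\mu)}{2(1-\mu)}\le\frac{C_0}{C(1,1)}\le\frac{\log(1/\mu)}{1-\mu}.$$
The gain is unbounded as the noise vanishes. For very noisy ratings, no pattern improves much on MC2G.

2. *A critical load.* A biregular pattern with a pilot achieves $\max_sB_s/r_s$. If $B_1/r_1>B_2/r_2$, this is optimal exactly when $\gamma_1\le\gamma_1^{\rm c}$. Any improvement thus requires items with polynomially many ratings, and a better social graph raises the required exponent.

3. *The cross.* Panels alone are optimal exactly when $r_1/q_1+r_2/q_2\le1$. Without caps, this is the cost of a cross of $\Theta(\log n)$ full rows and columns. If $\delta_1,\delta_2<1$, the condition then holds for all sufficiently small $\theta$.

4. *Each graph helps by itself.* Under uniform sampling, improving one graph is useless once the other side attains the maximum in $C_0$. This underlies the saturation and synergy effects of [3]. If $\delta_1,\delta_2<1$, then $r_s<q_s$ without caps, and $C(1,1)$ is strictly decreasing in each $I_s$.

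### C. Adaptive sampling

Let $J_s=(\bar\alpha_s-\bar\beta_s)\log(\bar\alpha_s/\bar\beta_s)/k_s$. For a general table $(Q_{ab})$, let $C_{\rm ad}$ be the minimum of $\sum_{a,b}x_{ab}$ over $x\ge0$ subject to
$$J_1+k_1\sum_bx_{ab}\,\mathrm{KL}(Q_{ab}\|Q_{a'b})\ge1,\qquad J_2+\frac{k_2}\rho\sum_ax_{ab}\,\mathrm{KL}(Q_{ab}\|Q_{ab'})\ge1\tag{7}$$
for all $a\ne a'$ and all $b\ne b'$, respectively.

**Theorem 3 (Adaptive threshold).** *For every $\epsilon>0$, a polynomial-time strategy with three batches and at most $(C_{\rm ad}+\epsilon)n\log n$ entries has $P_{\rm err}\to0$. Every adaptive strategy with at most $(C_{\rm ad}-\epsilon)n\log n$ entries has $P_{\rm err}\to1$.*

**Remark 2.** The inequality $\log y\ge2(y-1)/(y+1)$ for $y\ge1$ gives $J_s\ge4I_s/k_s$. Hence $C_{\rm ad}=0$ as soon as $I_s\ge k_s/4$ for both graphs, whereas the bound of [1] vanishes only at $I_s\ge k_s$.

## V. Proof of Theorem 1

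Let $\kappa=\epsilon/4$. Choose points of $\mathcal R_1$ and $\mathcal R_2$ whose cost in (4) is at most $C+\kappa$. Write each as a finite convex combination of points with $\Phi_s\ge1$. Add $\kappa$ to every $w_\ell$ and $\kappa/\rho$ to every $w'_\ell$, and use the resulting lists in Section III. By (1), the pattern meets the budget.

By (P1) and compactness, there is $\eta>0$ such that, for all $\ell$ and $a\ne a'$,
$$u_\ell D(\nu)\le1-\gamma_1+\eta\quad\Longrightarrow\quad F_{aa'}(u_\ell,w_\ell,\nu)\ge1+2\eta.\tag{8}$$

**Analysis of Stages 1 and 2.** Put $\lambda_s=\log(\bar\alpha_s/\bar\beta_s)$.

**Lemma 1.** *W.h.p., after renaming clusters, Stage 1 mislabels $O(n/L)$ nodes, and Stage 2 gives $\widehat Q_{ab}=Q_{ab}+o(1)$ and $\widehat\lambda_s=\lambda_s+o(1)$.*

*Proof.* See Appendix A.

Call a random set $\mathcal N$ *spread* if, given the pilot and its ratings, $\mathbb P(T\subseteq\mathcal N)\le(KL/n)^{|T|}$ for all sets $T$, where $K$ is a fixed constant. Our lists are spread because of the random permutations.

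**Lemma 2.** *Suppose the lists are spread. W.h.p., uniformly in $i$ and $a$, each of the two terms in (2) changes by $o(L)$ when the estimated labels and parameters are replaced by the true ones.*

*Proof.* See Appendix B.

**Analysis of Stages 3 and 4.** For $i\in\mathcal U_a$ and $a'\ne a$, let
$$X_i=\lambda_1\big[e(i,\mathcal U_a)-e(i,\mathcal U_{a'})\big]+\sum_{j\in\mathcal N_i}\log\frac{Q_{a\tau(j)}(V_{ij})}{Q_{a'\tau(j)}(V_{ij})}.\tag{9}$$
By Lemma 2, it suffices to show that w.h.p. $X_i>\eta L$ for all $i$ and $a'$. The binomial moment generating function gives, uniformly in $t\in[0,1]$,
$$\mathbb E\exp\big(-t\lambda_1[e(i,\mathcal U_a)-e(i,\mathcal U_{a'})]\big)=n^{-g_1(t)+o(1)}.\tag{10}$$

Condition on the row permutation. Each list is then a uniform tuple of $O(L)$ distinct items. Its law is at most $1+o(1)$ times the law of independent uniform items, so we may use the latter in upper bounds.

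A panel of class $\ell$ therefore has empirical label distribution $\nu$ with probability at most $n^{-u_\ell D(\nu)+o(1)}$. (Take $\nu$ uniform for an empty panel.) There are $n^{o(1)}$ possible values of $\nu$ and $n^{1-\gamma_1+o(1)}$ panels. So w.h.p. every panel satisfies the hypothesis of (8).

Fix a user $i$ of class $\ell$ and such a $\nu$. Each panel item in cluster $b$ contributes a factor $e^{-c_{aa'}(b,t)}$ to $\mathbb Ee^{-tX_i}$. Each sparse neighbor contributes $e^{-r_{aa'}(t)}$. Chernoff's bound with the best $t$ gives
$$\mathbb P(\text{the panel of }i\text{ has distribution }\nu,\ X_i\le\eta L)\le n^{-F_{aa'}(u_\ell,w_\ell,\nu)+\eta+o(1)}\le n^{-1-\eta+o(1)}.$$
A union bound over $\nu$, $a'$ and $i$ shows that Stage 3 succeeds w.h.p. The same argument applies to Stage 4. Finally, Lemma 1 shows that $\widehat Q_{ab}$ has mode $z_{ab}$. ∎

## VI. Proof of Theorem 2

Draw $(\sigma,\tau)$ uniformly among balanced pairs. It suffices to show that the average probability of success vanishes.

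### A. Two lemmas

For $i\in\mathcal U_a$ and $a'\ne a$, let $\Lambda_i$ be the log-likelihood ratio of the observations between the true labels and the labels with only $i$ moved to $a'$. Let $\mathcal A_\eta$ be the event that, for some $a\ne a'$,
$$\sum_{i\in\mathcal U_a}\min\{1,e^{-\Lambda_i}\}\ge n^\eta,\tag{11}$$
or that the analogous inequality holds for two item clusters.

Moving one user breaks the balance, so these alternatives lie outside the parameter space. The next lemma shows that they still force failure. It replaces the pairwise swaps of [1], which lose a factor of two.

**Lemma 3.** *For fixed $\eta>0$, $\mathbb P(\text{success and }\mathcal A_\eta)\to0$, uniformly over adaptive strategies and estimators.*

*Proof.* Fix the private randomness. Let $p_{\sigma,\tau}(o)$ be the probability of the complete observation $o$. It is a product of edge, non-edge and rating probabilities, and it is a distribution for unbalanced $\sigma$ too.

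W.h.p. all degrees in $G_1$ are at most $L^2$. Assume this and (11), and fix an integer $K>k_1/\eta$. If we move a set $T\subset\mathcal U_a$ of $K$ pairwise nonadjacent users to $a'$, the likelihood is multiplied by
$$\Big(\frac{1-\alpha_1}{1-\beta_1}\Big)^{K(K-1)}\prod_{i\in T}e^{-\Lambda_i}\ \ge\ \frac12\prod_{i\in T}\min\{1,e^{-\Lambda_i}\}.$$
Choose the elements of $T$ one at a time. Each choice excludes at most $L^2+1$ terms of (11), each at most one. Summing over $T$ gives
$$\sum_{\sigma'\in[k_1]^n}p_{\sigma',\tau}(o)\ge\frac{(n^\eta-K(L^2+1))^K}{2\,K!}\,p_{\sigma,\tau}(o).$$

For each $o$, the estimator is correct for at most $k_1!$ labelings $\sigma$. The left side sums over $o$ to $k_1^n$, and there are at least $k_1^n/(n+1)^{k_1}$ balanced labelings. Hence success, (11) and the degree bound hold together with probability $O(n^{k_1-\eta K})=o(1)$. Items are treated in the same way. ∎

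**Lemma 4.** *Let $X$ take finitely many values, and let $\psi(t)=-\log\mathbb Ee^{-tX}$ satisfy $|\psi''|\le M$ on $[0,1]$. Then*
$$\mathbb E\min\{1,e^{-X}\}\ge\exp\Big(-\max_{[0,1]}\psi-\sqrt M\Big).$$

*Proof.* Let $t$ be a maximizer, and let $\mathbb E_t$ refer to the law tilted by $e^{-tX}$. Under this law, $X$ has mean $\xi=\psi'(t)$ and variance at most $M$. Optimality forces $t=1$ if $\xi>0$ and $t=0$ if $\xi<0$, so $t\xi=\xi_+$. Also $\mathbb E_tX_+\le\xi_++\sqrt M$. By Jensen's inequality,
$$\mathbb Ee^{-X_+}=e^{-\psi(t)}\,\mathbb E_te^{tX-X_+}\ge e^{-\psi(t)-\sqrt M}.\qquad∎$$

### B. Every small pattern has deficient nodes

Suppose the theorem is false. Along a subsequence, there are deterministic patterns $\Omega$ of the given load, with $|\Omega|\le(C-\epsilon)nL$, whose success probability is bounded away from zero. We will contradict Lemma 3 by showing that $\mathcal A_\eta$ holds w.h.p. along a further subsequence.

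Call a user or item *heavy* if it has more than $L^2$ entries, and *light* otherwise. There are $O(n/L)$ heavy nodes. For a light user $i$, let $u_iL$ and $w_iL$ count its heavy and light items. For a light item $j$, let $v_jL$ and $w'_jL$ count its heavy and light users. Set these numbers to zero for heavy nodes. Their averages satisfy
$$\bar w=\rho\bar w',\qquad \bar u+\rho\bar v+\bar w\le C-\epsilon.$$

Put $\kappa=\epsilon/2$. Call a light user *deficient* if $\Phi_1(u_i,w_i+\kappa)<1$, and a light item deficient if $\Phi_2(v_j,w'_j+\kappa/\rho)<1$.

For large $n$, at least $n/\sqrt L$ nodes are deficient. Otherwise, add $R$ to the first coordinate of each of the $o(n)$ heavy or deficient nodes. By (P2), every shifted point then has $\Phi_s\ge1$. Averaging gives
$$(\bar u+o(1),\ \bar w+\kappa)\in\mathcal R_1,\qquad(\bar v+o(1),\ (\bar w+\kappa)/\rho)\in\mathcal R_2.$$
This implies $C\le C-\epsilon/2+o(1)$, which is impossible.

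By symmetry, assume that at least half of the deficient nodes are users. By (P2), each has fewer than $RL$ entries. So at least $n/L^3$ of them share the same numbers $U$ and $W$ of heavy and light items. Each shares a light item with at most $RL^3$ others. We can thus greedily select a set $S_0$ of $\lfloor n/L^7\rfloor$ of them whose sets of light items are disjoint.

Pass to a subsequence on which $(U/L,W/L)\to(u,w)$, the minimizing pair $(a,a')$ in the deficiency condition is constant, and the minimizing distribution converges to some $\nu$. Then $uD(\nu)\le1-\gamma_1$ and $F_{aa'}(u,w+\kappa,\nu)\le1$. By (P1),
$$F:=F_{aa'}(u,w,\nu)<1.\tag{12}$$
If $\gamma_1=1$, then $uD(\nu)=0$, and we may take $\nu$ uniform. If $\gamma_1<1$, we move $\nu$ slightly toward the uniform distribution, so that $uD(\nu)<1-\gamma_1$ and (12) still holds.

W.h.p. the set $S=S_0\cap\mathcal U_a$ has size at least $|S_0|/(2k_1)=n^{1-o(1)}$. We condition on such a $\sigma$.

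### C. Many users receive the composition $\nu$

Let $\mathbb P'$ be the law under which the item labels are independent and uniform. Every event $E$ satisfies
$$\mathbb P(E)\le(m+1)^{k_2}\,\mathbb P'(E).\tag{13}$$
We claim that w.h.p. there is a set $S'\subseteq S$, determined by the labels of the heavy items, such that
$$|S'|\ge n^{1-uD(\nu)-o(1)}\tag{14}$$
and every user in $S'$ has $u\nu_bL+o(L)$ heavy items in each cluster $b$.

*Case $\gamma_1=1$.* These counts are hypergeometric, with mean $U/k_2$ and variance $O(L)$. By Chebyshev's and Markov's inequalities, w.h.p. at least half of $S$ have all counts within $L^{2/3}$ of the mean.

*Case $\gamma_1<1$.* Fix a count vector of sum $U$ equal to $U\nu+O(1)$. Under $\mathbb P'$, a user has exactly these counts with probability $n^{-uD(\nu)+o(1)}$. Let $S'$ be the set of such users.

By the load condition, each user shares a heavy item with at most $Un^{\gamma_1}$ others. As long as half of $S$ remains, we can greedily remove a block of
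$$\Big\lfloor\frac{|S|}{2(Un^{\gamma_1}+1)}\Big\rfloor\ge n^{1-\gamma_1-o(1)}$$
users whose sets of heavy items are disjoint. Under $\mathbb P'$, the number of members of $S'$ in a block is binomial. Its mean is $n^{\Omega(1)}$, since $uD(\nu)<1-\gamma_1$. So every block contains at least half its mean, except with probability $\exp(-n^{\Omega(1)})$. The blocks cover at least half of $S$, and (13) gives the claim.

### D. Some of these users are ambiguous

For $i\in S$, let $\widetilde\Lambda_i$ be $\Lambda_i$ without the terms from pairs inside $S$. Under $\mathbb P'$, given the heavy labels, these variables are independent. They involve disjoint sets of graph pairs, ratings and light item labels.

We compute $\psi_i(t)=-\log\mathbb E'e^{-t\widetilde\Lambda_i}$ for $i\in S'$. A pair joining $i$ to $\mathcal U_a\setminus S$ contributes
$$(1-t)\alpha_1+t\beta_1-\alpha_1^{1-t}\beta_1^t+O(L^2/n^2).$$
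A pair joining $i$ to $\mathcal U_{a'}$ contributes the same with $\alpha_1$ and $\beta_1$ exchanged. A heavy item in cluster $b$ contributes $c_{aa'}(b,t)$, and a light item contributes $r_{aa'}(t)$. Hence, uniformly in $i$ and $t$,
$$\psi_i(t)=L\Big[g_1(t)+u\sum_b\nu_bc_{aa'}(b,t)+w\,r_{aa'}(t)+o(1)\Big].$$
Under each tilt, a graph term has variance $O(L/n)$, and each of the $O(L)$ rating terms is bounded. So $|\psi_i''|=O(L)$, and Lemma 4 gives
$$\mathbb E'\min\{1,e^{-\widetilde\Lambda_i}\}\ge n^{-F+uD(\nu)-o(1)}.$$

When (14) holds, the sum of these independent $[0,1]$-valued variables over $S'$ has mean at least $n^{1-F-o(1)}$. By Chernoff's bound, it falls below half its mean with probability $\exp(-n^{\Omega(1)})$. By (13), the sum is at least $n^{1-F-o(1)}$ w.h.p. under $\mathbb P$.

It remains to restore the pairs inside $S$. A non-edge does not increase $\Lambda_i$, and an edge adds $\lambda_1$. A user has at least $L/\log L$ neighbors in $S$ with probability at most $(|S|\alpha_1)^{L/\log L}\le n^{-2}$. So w.h.p. $\Lambda_i\le\widetilde\Lambda_i+o(L)$ throughout $S$. Thus (11) holds w.h.p. with $\eta=(1-F)/2$, contradicting Lemma 3. ∎

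**Remark 3.** Section VI-D also applies to uniform sampling with $y\,nL$ expected entries. Fix the labels, take any $\lfloor n/L^7\rfloor$ users of $\mathcal U_a$, and average over the pattern. Then $\psi_i(t)=L[g_1(t)+y(1-e^{-r_{aa'}(t)})+o(1)]$. Under symmetric noise, the maximum for the closest pair of rows is $L[I_1/k_1+yh_1+o(1)]$. With the item analogue, this shows that recovery fails for $y<C_0$, as [6], [7] lead one to expect.

## VII. Proof of Theorem 3

Each constraint in (7) has a positive coefficient. Adding $\kappa$ to every $x_{ab}$ therefore raises every left side by $\Omega(\kappa)$.

**Lower bound.** Consider a strategy with at most $(C_{\rm ad}-\epsilon)nL$ entries. Let $N_{ib}$ count the entries of user $i$ in item cluster $b$. For $i\in\mathcal U_a$ and $a'\ne a$,
$$\Lambda_i=J_1L+\sum_bN_{ib}\,\mathrm{KL}(Q_{ab}\|Q_{a'b})+M_i+o(L).$$
Here $M_i$ is the centered graph term plus a martingale with one bounded increment for each request in row $i$. Thus $\sum_i\mathbb EM_i^2=O(nL)$. For fixed small $\eta>0$, w.h.p. only $o(n)$ users have $|M_i|>\eta L$.

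Outside $\mathcal A_\eta$, fewer than $n^{1-\eta}$ users of $\mathcal U_a$ have $\Lambda_i\le(1-2\eta)L$. Sum over the users that are in neither exceptional set. We find that
$$x_{ab}=\frac1{nL}\sum_{i\in\mathcal U_a}N_{ib}$$
satisfies the user constraints of (7) up to $4\eta$. The same $x$ satisfies the item constraints up to $4\eta$, by the symmetric argument. Hence $C_{\rm ad}\le\sum x_{ab}+O(\eta)$, which contradicts the budget for small $\eta$. So $\mathcal A_\eta$ holds w.h.p., and Lemma 3 applies.

**Upper bound.** Choose $x$ of cost at most $C_{\rm ad}+\epsilon/4$ that satisfies (7) with right sides $1+4\eta$, for some $\eta\in(0,1)$.

*Batch 1.* Draw a pilot with $\kappa=\epsilon/4$, and run Stages 1 and 2. Name the estimated clusters so that $\widehat Q$ is closest to $Q$. By Lemma 1, w.h.p. these names differ from the true ones by permutations that preserve the table. Such permutations change neither the law of the data nor the target, so we may assume that the names agree. We condition on this batch.

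*Batch 2.* Sample each remaining entry independently with probability $k_1k_2\,x_{\sigma^{(0)}(i)\tau^{(0)}(j)}L/m$. W.h.p. this uses $(\sum x_{ab}+o(1))nL$ entries. The resulting lists are spread. *Settle* a user if one label beats all others in (2) by at least $(1+2\eta)L$, and treat the items likewise.

By Lemma 2, a wrongly settled user has $X_i\le-(1+\eta)L$ in (9) for some $a'$. Since $g_1(1)=c_{aa'}(b,1)=0$, we have $\mathbb Ee^{-X_i}=n^{o(1)}$. Markov's inequality and a union bound show that w.h.p. no node is wrongly settled.

If $\sigma^{(0)}(i)$ is correct, then $X_i$ has mean at least $(1+4\eta-o(1))L$ and variance $O(L)$. It falls below $(1+3\eta)L$ with probability $O(1/L)$. So w.h.p. only $o(n)$ nodes are unsettled.

*Batch 3.* W.h.p. only $O(L)$ entries of each row and column have been used. For each unsettled node, sample $\lceil2RL\rceil$ of its unused entries uniformly. These lists are again spread. Decide using only the rating term of (2) on them.

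With the true labels and parameters, Chernoff's bound at $t=1/2$ shows that the margin is below $\eta L$ with probability at most $n^{-2+\eta/2+o(1)}$. By Lemma 2 and a union bound, w.h.p. all decisions are correct. This batch costs $o(nL)$ entries. Stopping whenever the budget would be exceeded adds only $o(1)$ to the error. ∎

## VIII. Numerical examples

The table evaluates the formulas above. The first four numerical columns are asymptotic sample complexities in units of $n\log n$.

Instance A is the $3\times4$ table of [1, Section VII-A], with $\theta=0.4$, five ratings, $n=2m$ and $I_1=I_2=2$. Instance B is the binary $3\times3$ identity table, with $\theta=0.01$, $n=2m$ and $I_1=I_2=0$.

| Instance | Uniform, $C_0$ | Biregular | Best pattern, $C(1,1)$ | Adaptive, $C_{\rm ad}$ | $\gamma_1^{\rm c}$ |
|---|---|---|---|---|---|
| A | 2.115 | 1.944 | 1.935 | 0 | 0.989 |
| B | 1.873 | 1.310 | 1.119 | 0.222 | 0.602 |

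On the noisy instance A, no pattern saves more than 9% over MC2G, while adaptivity removes the whole $n\log n$ term. On instance B, the best pattern saves 40%. Beating the biregular pattern there requires items with more than $n^{0.6}$ ratings.

## Appendix A: Proof of Lemma 1

We use the following form of [19, Theorem 5.2]. Suppose a graph on $N$ nodes has independent edges with probabilities at most $\Delta/N$, where $\Delta\ge c_0\log N$ for a constant $c_0>0$. Then w.h.p. its adjacency matrix is within $O(\sqrt\Delta)$ of its mean in spectral norm.

Applied to the bipartite graph of each $A^z$, this gives $\|A-\mathbb EA\|=O(\sqrt L)$. Since $\mathbb EA$ has rank at most $k_1$,
$$\|\widehat A-\mathbb EA\|_F^2\le8k_1\|A-\mathbb EA\|^2=O(L).$$
The optimal $k_1$-means cost is therefore $O(L)$. Replacing each row of $\widehat A$ by its computed center keeps the squared distance to $\mathbb EA$ at $O(L)$.

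The $k_1$ distinct rows of $\mathbb EA$ are at squared distances $\Theta(L^2/n)$ from each other. So for all but $O(n/L)$ users, the assigned center is within one third of the minimum separation of the user's mean row. Every cluster contains such a user, and there are only $k_1$ centers. These users are therefore labeled correctly, up to one permutation. The same holds for items.

W.h.p. all degrees in the pilot and in the graphs are $O(L)$. The mislabeled nodes then change each count in Stage 2 by $O(n)$. With the true labels, each count has mean $\Theta(nL)$ and variance $O(nL)$. The estimates are therefore consistent. ∎

## Appendix B: Proof of Lemma 2

Graph neighborhoods are independent of the pilot, so they are spread. For a spread set $\mathcal N$ and a set $B$ determined by the pilot,
$$\mathbb P(|\mathcal N\cap B|\ge k)\le\frac{(K|B|L/n)^k}{k!}.$$
Taking $B$ to be all nodes shows that w.h.p. all lists and neighborhoods have size $O(L)$. Now take $B$ to be the $O(n/L)$ mislabeled nodes and $k=\lceil L/\sqrt{\log L}\rceil$. The bound is $n^{-\omega(1)}$, so w.h.p. every list and neighborhood contains $o(L)$ mislabeled nodes.

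By Lemma 1 and full support, each mislabeled node changes (2) by $O(1)$. Each of the other $O(L)$ summands changes by $o(1)$. ∎

## Appendix C: Proof of Corollary 1

The functions $g_1$, $c_{aa'}$ and $r_{aa'}$ are concave in $t$ and symmetric about $1/2$. So the maximum defining $F_{aa'}$ is attained at $t=1/2$.

Suppose rows $a$ and $a'$ differ in a fraction $\delta'\ge\delta_1$ of the columns, and $\nu$ gives these columns mass $x'$. The least possible value of $D(\nu)$ is $d(x'\|\delta')$. For $x=x'\delta_1/\delta'\le x'$, data processing gives $d(x\|\delta_1)\le d(x'\|\delta')$. Also $r_{aa'}(1/2)\ge r_1$. The closest pair of rows therefore attains (3). Dropping the subscript 1,
$$\Phi(u,w)=1-A+wr+P(u),$$
where
$$P(u)=\min\{uf(x):u\,d(x\|\delta)\le1-\gamma\},\qquad f(x)=d(x\|\delta)+x\log\frac1\mu.$$

If $\gamma=1$, then $P(u)=uq$. Suppose $\gamma<1$.

- For $u\le A/q$, the minimizer in (5) is admissible, so $P(u)\le uq$.
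- For $u\ge A/q$, every admissible $x$ has $A\,d(x\|\delta)/(1-\gamma)\le q$. If also $f(x)<q$, moving $x$ slightly toward $\delta$ would make both terms in (5) smaller than $q$. Hence $P(u)\ge uq$.

In either case, $\{\Phi\ge1\}$ lies in the half-plane $uq+wr\ge A$. It contains the rays $\{(u,0):u\ge A/q\}$ and $\{(0,w):w\ge A/r\}$. Its convex hull is thus the part of this half-plane in $\mathbb R_+^2$, and
$$C=\min_{w\ge0}\Big\{w+\frac{(B_1-wr_1)_+}{q_1}+\frac{(B_2-wr_2)_+}{q_2}\Big\}.\tag{15}$$

The unique minimizer of $f$ is $x^*=\delta\mu/(1-h)$, with $f(x^*)=r$. So $q\ge r$, with equality exactly when $A\,d(x^*\|\delta)\le(1-\gamma)r$. Substituting $d(x^*\|\delta)=r-x^*\log(1/\mu)$ gives the condition $\gamma\le\gamma^{\rm c}$.

Finally, the objective in (15) has slope $1-r_1/q_1-r_2/q_2$ up to $w=\min_sB_s/r_s$, and nonnegative slope afterwards. This gives (6). ∎
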